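# A DIRECT PROOF OF THE EXTENDED EXTREMAL PRINCIPLE

Claude

*Autonomous unpublished manuscript*

Kruger proved that two closed sets in an Asplund space are extended extremal near a common point if and only if the generalized Euler equation holds there. An elementary proof of this theorem is given. It uses only the definition of an Asplund space and one application of Ekeland's variational principle. No subdifferential calculus, separable reduction, renorming or smooth variational principle is needed.

Keywords: extremal principle, Fréchet normals, infimal convolution, Asplund spaces

Mathematics Subject Classification 2020:
Primary: 49J52; Secondary: 46B20, 49K27, 90C48.

## 1 Introduction.

If two closed sets in an Asplund space barely overlap near a common point, then at nearby points they have almost opposite Fréchet normals of unit length. This *extremal principle* originates in [14] and was extended to Asplund spaces in [16]. Kruger [13, Theorem 4.1] showed that its conclusion, the *generalized Euler equation*, is equivalent to a primal property called *extended extremality*. The equivalence is now known as the *extended extremal principle* (see [3] for its history). The aim of this paper is to prove it from first principles.

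The proof in [13] and its recent refinements [4, 5] combine Ekeland's principle [7] with Fabian's fuzzy sum rule [8]. The difficulty lies in the sum rule, which, like the extremal principle, characterizes Asplund spaces. Its proof has several layers. Separable subspaces of an Asplund space have separable duals, and therefore admit Fréchet smooth norms. The Borwein–Preiss principle [2] then yields the rule in these subspaces. Finally, a separable reduction carries it to the whole space. The streamlined treatment in [6] keeps this scheme.

Two short lemmas replace all of this here. The first finds a ball on which a given Lipschitz function has an affine minorant with small relative error. The second applies the first repeatedly and turns a functional that almost supports a set on one ball into an exact Fréchet normal. Since small additive errors are allowed at every stage, none of the auxiliary infima has to be attained. The Asplund property is used only to differentiate sublinear functions on the given space.

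The first lemma is a weak form of known results, and the use of Ekeland's principle and the easy half of the theorem follow [13]. To the best of my knowledge, what is new is the iteration in the second lemma and the resulting proof without separable reduction. More detailed credits accompany the statements.

Section 2 contains the two lemmas. Section 3 recalls the dual and the primal conditions, and Section 4 proves their equivalence.

Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$. Their norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $X\times X$ carries the maximum norm. The closed ball of radius $r$ about $x$ is $B_r(x)$, and $B_r=B_r(0)$.

## 2 Almost supporting functionals and normals.

The *Fréchet normal cone* $N(x|\Omega)$ to a closed set $\Omega\subset X$ at $x\in\Omega$ consists of those $x^*\in X^*$ for which, given any $\varepsilon>0$, the inequality $\langle x^*,y-x\rangle\le\varepsilon\|y-x\|$ holds for all $y\in\Omega$ close enough to $x$. The *strict $\delta$-normal cone* is
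$$\hat N_\delta(x|\Omega)=\bigcup\{N(u|\Omega):\ u\in\Omega\cap B_\delta(x)\}.$$

The space $X$ is *Asplund* if every continuous convex function $X\to\mathbb R$ is Fréchet differentiable on a dense set. One point of differentiability is all we shall use.

**Lemma 2.1** *Let $X$ be Asplund, let $g:X\to\mathbb R$ be Lipschitz with constant $L$, and let $b\in X$, $\sigma>0$, $\eta>0$. Then there exist $a\in X$, $r>0$ and $z^*\in X^*$ such that $\|a-b\|+r\le\sigma$, $\|z^*\|_*\le L$ and*
$$g(a+h)\ge g(a)+\langle z^*,h\rangle-\eta r\qquad\text{for all }h\in B_r. \tag{1}$$

*Proof.* Let $U$ be the open ball of radius $\sigma$ about $b$, and put
$$p(h)=\sup\left\{\frac{g(u+th)-g(u)}{t}:\ t>0,\ u\in U,\ u+th\in U\right\}.$$
This function is positively homogeneous, and $|p(h)|\le L\|h\|$. For any $h\in X$, $c<p(h)$ and $R>0$, there exist $a\in U$ and $t>0$ with
$$g(a+th)-g(a)>tc,\qquad B_{tR}(a)\subset U. \tag{2}$$
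Indeed, take a segment $[u,u+t_0h]\subset U$ whose difference quotient exceeds $c$, and cut it into $m$ equal parts. The quotient of at least one part exceeds $c$. Let $a$ be the initial point of this part and let $t=t_0/m$. The segment is at a positive distance from $X\setminus U$, so the inclusion in (2) holds if $m$ is large.

Apply (2) to a sum $h+k$, with $R>\|h\|+\|k\|$. Splitting the increment at the point $a+th$ gives $c<p(h)+p(k)$ whenever $c<p(h+k)$. Thus $p$ is sublinear and $L$-Lipschitz. It therefore has a Fréchet derivative $z^*$ at some point $e$, and $\|z^*\|_*\le L$. Choose $s>0$ such that
$$p(e-k)\le p(e)-\langle z^*,k\rangle+\eta s/2\qquad\text{for all }k\in B_s.$$
Now take $a$ and $t$ from (2) with $h=e$, $c=p(e)-\eta s/2$ and $R=\|e\|+s$. For $k\in B_s$ we have
$$g(a+te)-g(a)>t\,(p(e)-\eta s/2),$$
$$g(a+te)-g(a+tk)\le t\,p(e-k)\le t\,(p(e)-\langle z^*,k\rangle+\eta s/2).$$
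Subtraction gives (1) with $r=ts$. Finally, $B_r(a)\subset U$ implies $\|a-b\|+r\le\sigma$. ∎

Lemma 2.1 is a one-sided, one-scale version of the Fabian–Preiss lemma on $\varepsilon$-Fréchet differentiability [9] (see also [10], and [1] for affine approximation on balls). Working where a slope is almost maximal is an idea found in [11, 17]. The function $p$ is a variant of Clarke's generalized directional derivative.

**Lemma 2.2** *Let $X$ be Asplund and let $\Omega\subset X$ be closed. Suppose that $x_0\in\Omega$, $x_0^*\in X^*$, $r_0>0$, $0<\varepsilon\le1/5$ and*
$$\langle x_0^*,y-x_0\rangle\le\varepsilon^2r_0\qquad\text{for all }y\in\Omega\cap B_{r_0}(x_0).$$
*Then there exist $x\in\Omega\cap B_{r_0}(x_0)$ and $x^*\in N(x|\Omega)$ with $\|x^*-x_0^*\|_*\le2\varepsilon$.*

*Proof.* Put $\varepsilon_n=2^{-n}\varepsilon$. We construct $x_n\in\Omega$, $x_n^*\in X^*$ and $r_n>0$ such that
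$$\langle x_n^*,y-x_n\rangle\le\varepsilon_n^2r_n\qquad\text{for all }y\in S_n:=\Omega\cap B_{r_n}(x_n). \tag{3}$$
For $n=0$ this is the hypothesis. Given the $n$-th triple, consider the finite $\varepsilon_n$-Lipschitz function
$$g(a)=\inf_{y\in S_n}\{\varepsilon_n\|y-a\|-\langle x_n^*,y\rangle\}.$$
Lemma 2.1 with $b=x_n$, $\sigma=\varepsilon_nr_n$ and $\eta=\varepsilon_{n+1}^2/2$ provides $a$, $r$ and $z^*$, where $\|z^*\|_*\le\varepsilon_n$. Set
$$r_{n+1}=r,\qquad x_{n+1}^*=x_n^*+z^*,\qquad\gamma_n=\eta r,$$
and choose $x_{n+1}\in S_n$ attaining the infimum $g(a)$ to within $\gamma_n$. Then for all $y\in S_n$,
$$\langle x_n^*,y-x_{n+1}\rangle\le\varepsilon_n(\|y-a\|-\|x_{n+1}-a\|)+\gamma_n\le\varepsilon_n\|y-x_{n+1}\|+\gamma_n. \tag{4}$$
The first inequality with $y=x_n$, together with (3), gives
$$\varepsilon_n\|x_{n+1}-a\|\le\varepsilon_n\|x_n-a\|+\varepsilon_n^2r_n+\gamma_n\le3\varepsilon_n^2r_n.$$
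Since $\|a-x_n\|+r_{n+1}\le\varepsilon_nr_n$, it follows that
$$S_{n+1}\subset\Omega\cap B_{4\varepsilon_nr_n}(x_n)\subset S_n. \tag{5}$$
If $y=x_{n+1}+h\in S_{n+1}$, then $y$ is admissible in the infimum defining $g(a+h)$. Together with (1), this yields
$$g(a)+\langle z^*,h\rangle-\gamma_n\le g(a+h)\le\varepsilon_n\|x_{n+1}-a\|-\langle x_n^*,x_{n+1}+h\rangle\le g(a)+\gamma_n-\langle x_n^*,h\rangle.$$
Hence $\langle x_{n+1}^*,h\rangle\le2\gamma_n=\varepsilon_{n+1}^2r_{n+1}$, which is (3) for $n+1$.

The closed sets $S_n$ decrease and $r_n\to0$, so they have exactly one common point $x$. By (5), $\|x-x_n\|\le4\varepsilon_nr_n<r_n$. In particular, each $S_n$ is a neighborhood of $x$ in $\Omega$. The functionals $x_n^*$ converge to some $x^*$, and $\|x^*-x_n^*\|_*\le2\varepsilon_n$ for all $n$.

It remains to check that $x^*\in N(x|\Omega)$. Every $y\in S_0\setminus\{x\}$ belongs to $S_n\setminus S_{n+1}$ for a unique $n$, and $n\to\infty$ as $y\to x$. Put $D=\|y-x_{n+1}\|$. Since $D>r_{n+1}$, we have $\gamma_n\le\varepsilon_nD$ and $\|x-x_{n+1}\|\le2\varepsilon_nD\le D/2$. Consequently $D\le2\|y-x\|$, and (4) gives
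$$\begin{aligned}\langle x^*,y-x\rangle&=\langle x_n^*,y-x_{n+1}\rangle+\langle x^*-x_n^*,y-x_{n+1}\rangle+\langle x^*,x_{n+1}-x\rangle\\&\le(2+2+2\|x^*\|_*)\,\varepsilon_nD\le(8+4\|x^*\|_*)\,\varepsilon_n\|y-x\|.\end{aligned}$$
As $\varepsilon_n\to0$, the proof is complete. ∎

The statement of Lemma 2.2 is a nonconvex relative of the Bishop–Phelps theorem, and it can also be deduced from [7] and [8]. The function $g$ is the classical Lipschitz regularization by infimal convolution. Successive small corrections on shrinking sets are familiar from [2, 15, 17]. Here the decisive estimate is (4): the old functional still almost supports $\Omega$ at the new point, at every scale between $r_{n+1}$ and $r_n$.

## 3 The Euler equation and extended extremality.

The definitions in this section are those of [13]. Let $\Omega_1,\Omega_2\subset X$ be closed and let $x\in\Omega_1\cap\Omega_2$.

**Definition 3.1** *The generalized Euler equation holds at $x$ if for all $\varepsilon>0$ and $\delta>0$ there are $x_i^*\in\hat N_\delta(x|\Omega_i)$, $i=1,2$, with*
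$$\|x_1^*+x_2^*\|_*<\varepsilon,\qquad\|x_1^*\|_*+\|x_2^*\|_*=1. \tag{6}$$

For intersecting sets $A_1,A_2\subset X$, put $\theta(A_1,A_2)=\sup\{r\ge0:\ B_r\subset A_1-A_2\}$. The local version of this constant is
$$\hat\theta_x(\Omega_1,\Omega_2)=\liminf_{\substack{\Omega_1\ni\omega_1\to x,\ \Omega_2\ni\omega_2\to x\\ \rho\to+0}}\frac{\theta([\Omega_1-\omega_1]\cap B_\rho,\ [\Omega_2-\omega_2]\cap B_\rho)}{\rho},$$
where $\omega_i=x$ is allowed.

**Definition 3.2** *The system $\Omega_1,\Omega_2$ is extended extremal (e-extremal) near $x$ if $\hat\theta_x(\Omega_1,\Omega_2)=0$.*

## 4 The extended extremal principle.

We use Ekeland's principle [7] in the following standard form. If $F$ is a nonnegative continuous function on a complete metric space $(M,\operatorname{dist})$, $\omega\in M$ and $\alpha>0$, then there is $w\in M$ such that
$$\alpha\operatorname{dist}(w,\omega)\le F(\omega),\qquad F(w)\le F(u)+\alpha\operatorname{dist}(u,w)\quad\text{for all }u\in M.$$

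**Theorem 4.1** (Kruger [13]) *Let $\Omega_1,\Omega_2$ be closed subsets of an Asplund space $X$, and let $x\in\Omega_1\cap\Omega_2$. The system $\Omega_1,\Omega_2$ is e-extremal near $x$ if and only if the generalized Euler equation holds at $x$.*

*Proof. Necessity.* Fix $0<\varepsilon\le1/5$ and $\delta>0$, and put $\alpha=\varepsilon^2/4$. By e-extremality, there are $\omega_i\in\Omega_i\cap B_{\delta/4}(x)$, $\rho\in(0,\delta/4)$ and $c\in B_{\alpha\rho}$ such that
$$c\notin([\Omega_1-\omega_1]\cap B_\rho)-([\Omega_2-\omega_2]\cap B_\rho). \tag{7}$$
Let $b=\omega_1-\omega_2+c$. Apply Ekeland's principle to $F(u)=\|u_1-u_2-b\|$ on $M=\Omega_1\times\Omega_2$, starting at $\omega=(\omega_1,\omega_2)$. Since $F(\omega)\le\alpha\rho$, we obtain $w\in M$ with $\|w-\omega\|\le\rho$ and
$$d:=F(w)\le F(u)+\alpha\|u-w\|\qquad\text{for all }u\in M. \tag{8}$$
By (7), $d>0$.

The function
$$g(a)=\inf_{u\in M}\{\|u_1-u_2-a\|+2\alpha\|u-w\|\},\qquad a\in X,$$
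is $1$-Lipschitz, and $g(b)\le d$. Lemma 2.1 with $\sigma=\min\{d/4,\alpha\delta/8\}$ and $\eta=\alpha$ provides $a$, $r$ and $z^*$. Choose $u\in M$ attaining the infimum $g(a)$ to within $\alpha r$, and put $v=u_1-u_2-a$. This choice and (8) give, respectively,
$$\|v\|+2\alpha\|u-w\|\le d+\sigma,\qquad d\le\|v\|+\sigma+\alpha\|u-w\|.$$
Hence $\alpha\|u-w\|\le2\sigma$ and $\|v\|\ge d-3\sigma\ge r$. Each of $\|\omega_i-x\|$, $\|w-\omega\|$, $\|u-w\|$ and $r$ is at most $\delta/4$, so $B_r(u_i)\subset B_\delta(x)$ for $i=1,2$.

Testing the infimum $g(a+h)$ with a pair $y\in M$ and using (1), we get
$$\langle z^*,h\rangle\le\|y_1-y_2-a-h\|-\|v\|+2\alpha\|y-u\|+2\alpha r\qquad(y\in M,\ h\in B_r). \tag{9}$$
We make three substitutions in (9).

- Taking $y=u$ and $h=rv/\|v\|$ gives $\langle z^*,h\rangle\le-(1-2\alpha)r$. Thus $\|z^*\|_*\ge1-2\alpha$.
- Taking $y=(y_1,u_2)$ and $h=y_1-u_1$ gives $\langle z^*,y_1-u_1\rangle\le4\alpha r=\varepsilon^2r$ for all $y_1\in\Omega_1\cap B_r(u_1)$.
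- Taking $y=(u_1,y_2)$ and $h=u_2-y_2$ gives $\langle-z^*,y_2-u_2\rangle\le\varepsilon^2r$ for all $y_2\in\Omega_2\cap B_r(u_2)$.

Lemma 2.2 now yields $y_i^*\in\hat N_\delta(x|\Omega_i)$ with $\|y_1^*-z^*\|_*\le2\varepsilon$ and $\|y_2^*+z^*\|_*\le2\varepsilon$. Therefore
$$\|y_1^*+y_2^*\|_*\le4\varepsilon,\qquad\|y_1^*\|_*+\|y_2^*\|_*\ge2-\varepsilon^2-4\varepsilon>1.$$
Dividing both functionals by the sum of their norms gives (6) with $4\varepsilon$ in place of $\varepsilon$. This suffices, since $\varepsilon$ is arbitrarily small.

*Sufficiency.* Fix $0<\varepsilon<1$ and $\delta>0$. Take $\omega_i\in\Omega_i\cap B_\delta(x)$ and $x_i^*\in N(\omega_i|\Omega_i)$ satisfying (6). Then $\|x_1^*\|_*\ge(1-\varepsilon)/2$. For all small $\rho>0$ we have $\langle x_i^*,v_i\rangle\le\varepsilon\rho$ whenever $v_i\in A_i:=[\Omega_i-\omega_i]\cap B_\rho$. For such $v_1$ and $v_2$,
$$\langle x_1^*,v_1-v_2\rangle=\langle x_1^*,v_1\rangle+\langle x_2^*,v_2\rangle-\langle x_1^*+x_2^*,v_2\rangle\le3\varepsilon\rho.$$
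So $B_r\subset A_1-A_2$ forces $r\|x_1^*\|_*\le3\varepsilon\rho$, and hence $\theta(A_1,A_2)/\rho\le6\varepsilon/(1-\varepsilon)$. Letting $\varepsilon$, $\delta$ and $\rho$ tend to zero gives $\hat\theta_x(\Omega_1,\Omega_2)=0$. ∎

As noted in [13], sufficiency does not require the Asplund property. Necessity for all closed sets does require it [16].

Theorem 4.1 contains the conventional extremal principle. Indeed, if $\theta(\Omega_1\cap B_\rho(x),\Omega_2\cap B_\rho(x))=0$ for some $\rho>0$, then the same holds for all smaller $\rho$, and the choice $\omega_1=\omega_2=x$ shows that the system is e-extremal. Thus this principle too (see [12, Theorem 2.20] for a textbook account) is obtained in Asplund spaces without separable reduction.
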